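\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\sR}{\mathsf R}
\newcommand{\sM}{\mathsf M}
\newcommand{\sG}{\mathsf G}
\newcommand{\bh}{\mathbf h}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}

\begin{document}
\title{LOCALLY AUGMENTED LEAST SQUARES: MIXED GAUSSIAN INFERENCE AT THE OLS RATE IN NEARLY INTEGRATED FRACTIONAL AND NONLINEAR MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
IVX and locally trimmed least squares remain mixed Gaussian when the regressor has an unknown root near unity, but they converge more slowly than OLS. We determine when such a loss is necessary. The model has an intercept, an asymptotically homogeneous regression function, and a scalar regressor whose limit is a type II fractional process of order $1/2<d<3/2$ with unknown mean reversion. Mixed normality is understood conditionally on the regressor. With endogenous Gaussian innovations and a fixed positive number of unknown near unit roots, the loss is necessary if and only if $d=1$ and the regression function is asymptotically linear. If the mean reversion is an unknown function of the underlying integrated series, it is necessary if and only if $d=1$. If the number of roots is unrestricted, it is always necessary. In the cases where no loss is necessary, we derive the efficiency bound for conditional inference and attain it by a regression on local averages, \textit{Locally Augmented LS (LALS)}. The limit theory of LALS needs only an invariance principle and a consistent estimator of $d$. The errors may therefore be serially correlated, conditionally heteroskedastic and contemporaneously endogenous.
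\end{abstract}

\section{Introduction}

Efficient estimators of a cointegrating relation remove the correlation between the regression error and the innovations of the regressor. This gives them a mixed Gaussian limit and standard t-tests; see Phillips and Hansen (1990), Phillips (1991) and Saikkonen (1991), Robinson and Hualde (2003) for fractional models, and Chang, Park and Phillips (2001) for nonlinear ones. The innovations are recovered by differencing, so the low frequency dynamics of the regressor must be known. Elliott (1998) showed that a root $1+c/n$ in place of a unit root is enough to invalidate such tests, and $c$ cannot be estimated consistently.

There have been two main responses. One gives up the mixed Gaussian limit and works with bounds or tailored critical values (Cavanagh, Elliott and Stock, 1995; Campbell and Yogo, 2006; Jansson and Moreira, 2006; Elliott, M\"uller and Watson, 2015). The other keeps that limit and gives up some of the convergence rate. This is the route of IVX (Magdalinos and Phillips, 2009; Kostakis, Magdalinos and Stamatogiannis, 2015). It is also the route of the locally trimmed least squares (LTLS) estimator of Hu, Kasparis and Wang (2020; HKW hereafter; see also their 2024 paper), which covers fractional regressors and nonlinear regression functions. HKW motivate the loss of rate by arguing that the efficient fractional methods would have to quasi-difference with the unknown $c$. Kasparis (2026) raises the same objection to those methods, and extends IVX to fractional arrays, again with a loss of rate.

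This paper asks whether the loss is necessary. The simplest case shows why it may not be. Let
\begin{equation}\label{simple}
y_k=\mu+\beta x_{k-1}+u_k,\qquad x_k=(1+c/n)x_{k-1}+\Delta^{1-d}\xi_k,\qquad u_k=\gamma\xi_k+\sigma e_k,
\end{equation}
with zero initial values and independent standard normal $\xi_k,e_k$. The series $w_k=\Delta^{d-1}x_k$ is nearly integrated, and $\xi_k=\Delta w_k-(c/n)w_{k-1}$. Hence
\[
y_k=\mu+\beta x_{k-1}+\gamma\,\Delta w_k-(\gamma c/n)\,w_{k-1}+\sigma e_k .
\]
The efficient methods omit $w_{k-1}$ and are biased. When $d=1$ the omission cannot be repaired, because $w=x$. When $d\ne1$, $w_{k-1}$ is one more regressor. Including it does not reveal $c$, but it removes $c$ from the estimation error of $\beta$. The same device works at $d=1$ if $x_{k-1}$ enters the regression nonlinearly.

We develop this observation into a classification. Let the regression function be asymptotically homogeneous with limit $H$, let $1/2<d<3/2$, and let the innovations be Gaussian with $\gamma\neq0$. Theorem \ref{main} states when there is an estimator that converges at the OLS rate and is mixed Gaussian given the regressor, for every mean reversion in a class and all local values of $(\mu,\beta)$:
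\begin{center}
\begin{tabular}{l|l}
Unknown mean reversion & OLS rate attainable\\\hline
$q$ near unit roots, $q\ge1$ fixed & if and only if $d\ne1$ or $H$ is nonlinear\\
a Lipschitz function of $w$ & if and only if $d\neq1$\\
any number of near unit roots & never
\end{tabular}
\end{center}
Thus in the nearly integrated fractional and nonlinear model, Elliott's problem is confined to the linear case with $d=1$. The second line shows that an infinite dimensional nuisance parameter need not cost any rate. The third shows that the loss incurred by LTLS cannot be avoided over the wide class for which LTLS was designed.

Where the OLS rate is attainable we find the efficiency bound, and we attain it with the LALS estimator. It averages the data around $l$ chronological points, with kernels like those of HKW, and runs least squares on the averages with added controls. For fixed $l$ and $q$ its t-statistic has a Student limit. Gaussian innovations are needed only for the bound. The estimator needs an invariance principle and a consistent estimator of $d$.

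Several ingredients are borrowed. Adding the innovations of the regressor as a control goes back to Phillips (1991) and Saikkonen (1991); see Amihud and Hurvich (2004) for predictive regressions. Regression on a few low frequency averages is due to Phillips (2014), M\"uller and Watson (2013) and Hwang and Sun (2018). Hwang and Vald\'es (2024) adapt it to near unit roots with $d=1$ by a Bonferroni argument. Removing an unknown function by sorting is an idea of Yatchew (1997). Our bound combines the argument of Pfanzagl (1970) with limit experiments of the kind studied by Jeganathan (1995). To our knowledge the classification, the bound, and its attainment with unknown mean reversion are new.

The scope is limited in three ways. First, the regressor is scalar and nonstationary, and its fractional filter starts at the beginning of the sample (type II). LTLS also covers stationary and type I regressors and needs no memory estimator. Second, optimality refers to inference that is valid given the regressor. Tests that are valid only unconditionally can have power at the OLS rate even when $d=1$; see the papers cited above and Breitung and Demetrescu (2015). Third, the results are asymptotic, and no simulations are reported.

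Section 2 derives the bound and determines when it degenerates. Section 3 treats LALS estimation and inference. Proofs are in Section 4.

We write $[x]$ for the integer part, $\Rightarrow$ for weak convergence, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2=L^2[0,1]$. Integrals without limits are over $[0,1]$. Powers of $\Delta=1-L$ act on sequences that vanish for $k\le0$. We set $I^0h=h$ and $I^ph(t)=\Gamma(p)^{-1}\int_0^t(t-s)^{p-1}h(s)ds$ for $p>0$. Finally, $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\mathbf{MN}(0,V)$ denotes a variable that is $N(0,V)$ given the limit regressor.

\section{Asymptotics for conditionally valid procedures}

We consider
\begin{equation}\label{model}
y_k=\mu+\beta f(x_{k-1})+u_k,\qquad k=1,\dots,n,
\end{equation}
with $f$ known. The law of the data may depend on $n$. For a sequence $d_n\to\infty$ put
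\[
X_n(t)=x_{[nt]}/d_n,\qquad U_n(t)=\sqrt n\int_0^tu_{[ns]+1}\,ds .
\]

\begin{itemize}
\item[\textbf{A1}] (invariance principle): $(X_n,U_n)\Rightarrow(X,U)$ in $D_{\mathbb R^2}[0,1]$, where, for some $d\in(1/2,3/2)$, $\gamma\in\mathbb R$ and $\sigma>0$,
\[
X_t=\frac1{\Gamma(d)}\int_0^t(t-s)^{d-1}dJ_s,\qquad J_t=\int_0^tg_s\,ds+B_t,\qquad U=\gamma B+\sigma W .
\]
Here $B$ is a standard Brownian motion in some filtration, the \textit{drift} $g$ is progressively measurable with $\|g\|<\infty$ a.s., and $W$ is a standard Brownian motion independent of $(B,g)$.
\item[\textbf{A2}] (regression function): for some positive function $\pi$, $f(\lambda x)/\pi(\lambda)\to H(x)$ locally uniformly as $\lambda\to\infty$. Here $H\not\equiv0$ and, for some $\kappa>0$, $H(tx)=t^\kappa H(x)$ for all $t>0$.
\end{itemize}

Condition \textbf{A1} restricts only the weak limit. The regressor need not be predetermined and the errors need not be martingale differences. The form of $H$ in \textbf{A2} is that of any nonconstant continuous limit: the limit of $\pi(\lambda t)/\pi(\lambda)$ is then continuous and multiplicative in $t$, hence a power. We call $H$ linear if $H(x)=H(1)x$. The OLS rate in the predictive model is
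\[
\rho_n=\sqrt n\,\pi(d_n).
\]

What is unknown about persistence is described by a class $\sG$ of drifts:
\begin{align*}
\sR_q&:\quad g=c_1J+c_2IJ+\dots+c_qI^{q-1}J,\quad c_i\in\mathbb R;&\sR_\infty&=\textstyle\bigcup_{q}\sR_q;\\
\sM&:\quad g=F(J),\quad F\text{ Lipschitz};&\mathsf E&:\quad g=cX,\quad c\in\mathbb R .
\end{align*}
The class $\sR_0=\{0\}$ is the exact fractional model and $\sR_1$ is model (\ref{simple}). More generally, suppose that
\[
\prod_{i=1}^q\{1-(1+\bar c_i/n)L\}\,\Delta^{d-q}x_k=v_k,
\]
where $(v_k,u_k)$ is a short memory linear process with nonsingular long run variance that satisfies the fractional invariance principle of Marinucci and Robinson (2000). The filter $\Delta/\{1-(1+c/n)L\}$ converges to the operator $(1-cI)^{-1}$. So \textbf{A1} holds with $\prod_i(1-\bar c_iI)J=B$, that is, with $g\in\sR_q$. Dou and M\"uller (2021) argue for using several near unit roots. The class $\sM$ describes nonlinear mean reversion of $\Delta^{d-1}x_k$. The class $\mathsf E$ describes fractional error correction, $\Delta^dx_k=cn^{-d}x_{k-1}+v_k$.

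For a given path of $X$, let $\cN(\sG)$ be the closed linear span in $L^2$ of the constant function and the paths of all drifts in $\sG$. Let $h^\perp$ be the residual from projecting $H(X)$ on $\cN(\sG)$, and define the \textit{conditional information}
\[
\cI(\sG)=\|h^\perp\|^2=\inf_{h\in\cN(\sG)}\int\{H(X_t)-h(t)\}^2dt .
\]
For $\sR_q$, we call the case in which $q\ge1$, $d=1$ and $H$ is linear the \textit{singular case}.

\begin{thm}\label{info}
Suppose that \textbf{A1} and \textbf{A2} hold. Then, almost surely:
\begin{itemize}
\item[$(a)$] for $q<\infty$, $\cI(\sR_q)=0$ in the singular case and $\cI(\sR_q)>0$ otherwise;
\item[$(b)$] $\cI(\sM)=0$ if $d=1$ and $\cI(\sM)>0$ if $d\ne1$;
\item[$(c)$] $\cN(\sR_\infty)=L^2$, and so $\cI(\sR_\infty)=0$.
\end{itemize}
\end{thm}

We next show that $\cI$ bounds what conditional inference can achieve. The \textit{Gaussian model} is (\ref{model}) with $x_0=w_0=0$ and
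\begin{equation}\label{gauss}
w_k=w_{k-1}+n^{-1/2}g_{nk}+\xi_k,\qquad x_k=\Delta^{1-d}w_k,\qquad u_k=\gamma\xi_k+\sigma e_k .
\end{equation}
The $\xi_k,e_k$ are independent standard normal, and $d_n=n^{d-1/2}$. The term $g_{nk}$ is the drift $g$ at time $(k-1)/n$, computed from $J_n(t)=n^{-1/2}w_{[nt]}$ and $X_n$ in place of $J$ and $X$. The statistician observes $(x_k,y_k)_{k\le n}$ and may know $d\in(1/2,3/2)$, $\gamma$ and $\sigma>0$. Fix $(\mu_0,\beta_0)$. The parameter is $\theta=(a,b,g)\in\mathbb R^2\times\sG$, with
\[
\mu=\mu_0+a/\sqrt n,\qquad\beta=\beta_0+b/\rho_n .
\]

An estimator $\tilde\beta$ is \textit{centred at the OLS rate over} $\sG$ if, under every $\theta$,
\[
\big(X_n,\ \rho_n(\tilde\beta-\beta)\big)\Rightarrow(X,Z),
\]
where $Z$ is real valued and zero is a conditional median of $Z$ given $X$. The law of $Z$ may depend on $\theta$. Any $\mathbf{MN}(0,V)$ limit qualifies. A test $\phi_n\in[0,1]$ of $b=0$ has \textit{conditional level $\alpha$ over} $\sG$ if
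\[
\limsup_nE_\theta\{(\phi_n-\alpha)\chi(X_n)\}\le0
\]
for every $\theta=(a,0,g)$ and every bounded continuous $\chi\ge0$. This holds for a t-test whose null limit is independent of $X$.

\begin{thm}\label{bound}
In the Gaussian model, suppose that \textbf{A2} holds and $\gamma\ne0$. Let $\sG$ be $\sR_q$, $\sR_\infty$, $\sM$ or $\mathsf E$, and write $\cI=\cI(\sG)$.
\begin{itemize}
\item[$(a)$] If $\phi_n$ has conditional level $\alpha\in(0,1)$ over $\sG$, then for every $\theta=(a,b,g)$
\[
\limsup_nE_\theta\phi_n\le E\,\Phi\big(|b|\sqrt{\cI}/\sigma-z_\alpha\big),
\]
where the last expectation is under the law of $X$ with drift $g$.
\item[$(b)$] If $\tilde\beta$ is centred at the OLS rate over $\sG$, then for every $\theta$ and $t>0$
\[
P(|Z|<t\mid X)\le2\Phi\big(t\sqrt{\cI}/\sigma\big)-1\quad a.s.
\]
In particular $\cI>0$ a.s., and a limit $\mathbf{MN}(0,V)$ has $V\ge\sigma^2/\cI$.
\end{itemize}
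\end{thm}

\begin{rem}
When $\cI=0$, conditionally valid tests have no power against alternatives of order $1/\rho_n$. Under the conditions of Theorem 5 of HKW, LTLS is mixed Gaussian at rates arbitrarily close to $\rho_n$. Its rate therefore cannot be improved over $\sR_\infty$, or in the singular case.
\end{rem}

\begin{rem}\label{price}
The bound for a known drift is $\sigma^2/\cI(\sR_0)$. Not knowing $c$ in $\sR_1$ multiplies it by $1/(1-R^2)$, where $R$ is the correlation over $[0,1]$ between the paths of $H(X)$ and $J$. This factor can be large. For $H(x)=x$ and $g=0$, approximate the kernel $t^{d-1}$ by a polynomial of degree $q-1$. It\^o's isometry and the M\"untz distance formula (Borwein and Erd\'elyi, 1995, Section 4.2) give
\[
E\,\cI(\sR_q)\le\frac1{(2d-1)\Gamma(d)^2}\prod_{i=1}^q\Big(\frac{d-i}{d+i-1}\Big)^2 .
\]
The right side is $O((d-1)^2)$ as $d\to1$ for $q\ge1$, and $O(q^{2-4d})$ as $q\to\infty$.
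\end{rem}

\begin{rem}
The form of the mean reversion matters. If $H$ is linear then $\cI(\mathsf E)=0$, so under fractional error correction Elliott's problem is present for every $d$.
\end{rem}

\section{LALS estimation and inference}

The estimator uses a memory estimate and a kernel.

\begin{itemize}
\item[\textbf{A3}] (memory estimator): $\hat d\in(1/2,3/2)\setminus\{1\}$ and $\hat d\to_Pd$.
\item[\textbf{A4}] (kernel): $K\in C^\infty(\mathbb R)$ is positive on $(0,1)$ and zero elsewhere, and $\int K^2=1$.
\end{itemize}

No rate is required in \textbf{A3}. An estimate equal to 1 can be moved by $1/n$. In the Gaussian model, any estimator that is consistent when $g=0$, such as that of Shimotsu and Phillips (2005), remains so under the other drifts by contiguity (Section 4.3).

For $j=1,\dots,l$ set $\varphi_j(t)=\sqrt l\,K(lt-j+1)$. These functions are orthonormal, and $\varphi_j$ is supported on the $j$th block $[(j-1)/l,j/l]$. For a function $h$, define vectors in $\mathbb R^l$ by
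\[
\av h=\Big(\int\varphi_jh\Big)_{j\le l},\qquad\av{I^ph}=\Big(\int\varphi_j''\,I^{p+2}h\Big)_{j\le l},\quad p>-2 .
\]
The two definitions agree for $p\ge0$, by integration by parts. For $p<0$ the second gives local averages of a fractional derivative. We identify $x$, $y$ and $u$ with the step functions $x_{[nt]}$, $y_{[nt]+1}$ and $u_{[nt]+1}$.

The LALS estimator $\hat\beta$ for the class $\sR_q$ is the coefficient on $\av{f(x)}$ in the least squares regression of $\av y$ on $\av{f(x)}$ and the controls
\begin{equation}\label{controls}
\av1,\quad\av{I^{-\hat d}x},\quad\av{I^{1-\hat d}x},\ \dots,\ \av{I^{q-\hat d}x}.
\end{equation}
The second control stands for $\Delta w$ and the third for $w$. With $q=0$ the last $q$ controls are absent, and we have a version of the usual efficient regression. Let $\hat s$ be the textbook standard error, based on $\nu=l-q-3$ degrees of freedom. For $H_0:\beta=\beta_0$ put
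\[
\hat T=(\hat\beta-\beta_0)/\hat s .
\]
These statistics are defined arbitrarily if the regression is rank deficient.

\begin{thm}\label{fixed}
Suppose that \textbf{A1}--\textbf{A4} hold, with $q\ge0$ and $l\ge q+4$ fixed.
\begin{itemize}
\item[$(a)$] Suppose that $g\in\sR_q$ and the case is not singular. Then, jointly with $X_n\Rightarrow X$,
\[
\rho_n(\hat\beta-\beta)\Rightarrow\mathbf{MN}(0,\sigma^2/\cI_l),\qquad\hat T\Rightarrow t_\nu\quad\text{under }H_0 .
\]
Here $\cI_l$ is a function of $X$ with $0<\cI_l\le\cI(\sR_q)$ a.s., and $t_\nu$ is a Student variable independent of $X$.
\item[$(b)$] Let $g$ be any drift, and let $D_q$ be its $L^2$ distance from $\cN(\sR_q)$. Suppose that the case is not singular, or that $f$ is affine. Then under $H_0$
\[
\limsup_n\ \sup_z\big|P(|\hat T|\le z)-P(|t_\nu|\le z)\big|\le E\min\{1,\ |\gamma|D_q/(2\sigma)\}.
\]
The right side is zero if $g\in\sR_q$, and for every drift it tends to zero as $q\to\infty$.
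\end{itemize}
\end{thm}

\begin{rem}
For affine $f$ and $g\in\sR_q$, part (b) shows that two sided tests and intervals are valid for all $d\in(1/2,3/2)$. As \textbf{A1} allows arrays, this includes memory parameters that drift to 1. No pretest of $d=1$ is needed for validity. In the singular case, however, the proof shows that $\hat s$ is of order $1/(\rho_n|\hat d-1|)$, and a method such as LTLS may give much shorter intervals.
\end{rem}

\begin{rem}
Part (b) also covers misspecified mean reversion, such as a time varying $c$ or a break in $c$. Raising $q$ reduces the bound on the size distortion, at the cost in precision described in Remark \ref{price}.
\end{rem}

For efficiency we let $l$ grow.

\begin{itemize}
\item[\textbf{A5}] (restrictions on $l_n$ and $K$):
\begin{itemize}
\item[(a)] the data and the limit processes can be defined on one probability space so that, for some $\epsilon_n\to0$,
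\[
\sup_t\Big\{|X_n(t)-X_t|+|U_n(t)-U_t|+\Big|\frac{f(x_{[nt]})}{\pi(d_n)}-H(X_t)\Big|\Big\}+|\hat d-d|=O_P(\epsilon_n);
\]
\item[(b)] $l=l_n\to\infty$ and $l_n^4\epsilon_n\to0$;
\item[(c)] $K=K_l$ satisfies $\int K\to1$, $\int|K'|=O(1)$ and $\int|K''|=O(l)$.
\end{itemize}
\end{itemize}

By Skorokhod's representation, \textbf{A1}--\textbf{A3} imply (a) for some $\epsilon_n$. So (b) says only that $l_n$ grows slowly enough. If $\epsilon_n$ is a power of $n$, then $l_n$ of order $\log n$ is admissible. A flat kernel tapered over a length $1/l$ at each end satisfies (c).

We can now also define LALS for the class $\sM$. Take $l=m^4$. Sort the $l$ blocks by the entries of $\av{I^{1-\hat d}x}$, and cut the sorted list into $m$ groups of equal size. As controls use $\av{I^{-\hat d}x}$ and the $m$ group dummies, so that $\nu=l-m-2$. The estimator compares periods in which $w$ is at the same level but $f(x)$ is not.

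\begin{thm}\label{grow}
Suppose that \textbf{A1}--\textbf{A5} hold. Suppose that either $\sG=\sR_q$ with $q$ fixed and the case is not singular, or $\sG=\sM$ and $d\neq1$. Let $g\in\cN(\sG)$ a.s., and write $\cI=\cI(\sG)$. Then LALS for $\sG$ satisfies, jointly with $(X_n,U_n)\Rightarrow(X,U)$,
\[
\rho_n(\hat\beta-\beta)\Rightarrow\frac\sigma{\cI}\int h^\perp dW=\mathbf{MN}(0,\sigma^2/\cI),\qquad\rho_n^2\hat s^2\Rightarrow\sigma^2/\cI .
\]
Under $H_0$, $\hat T$ converges to a standard normal variable independent of $X$.
\end{thm}

The bound and the estimator together give the classification.

\begin{thm}\label{main}
In the Gaussian model, suppose that \textbf{A2} holds and $\gamma\ne0$. An estimator that is centred at the OLS rate
\begin{itemize}
\item[$(a)$] exists over $\sR_q$, $1\le q<\infty$, if and only if $d\ne1$ or $H$ is nonlinear;
\item[$(b)$] exists over $\sM$ if and only if $d\ne1$;
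\item[$(c)$] does not exist over $\sR_\infty$.
\end{itemize}
When one exists, take LALS with \textbf{A3}--\textbf{A5} satisfied at $\theta=0$. Under every $\theta$ it has the limit $\mathbf{MN}(0,\sigma^2/\cI)$, and so attains the bound of Theorem \ref{bound}$(b)$. The test that rejects when $\hat T>z_\alpha$ has conditional level $\alpha$ and attains the bound of Theorem \ref{bound}$(a)$ for every $b>0$.
\end{thm}

\section{Proofs of main results}

\subsection{Preliminaries}

We use three facts about the limit processes.

(F1) Since $\|g\|<\infty$ a.s., the law of $J$ is absolutely continuous with respect to Wiener measure (Liptser and Shiryaev, 2001, Theorem 7.4). Statements about $J$ that hold almost surely, or with probability tending to one, may therefore be proved for Brownian $J$. Also $I^1X=I^dJ$ and $I^{2-d}X=I^1J$, so $X$ and $J$ determine each other.

(F2) Almost surely, $X$ takes both signs in every interval $(0,\epsilon)$, its zeros form a Lebesgue null set, and it is continuously differentiable on no interval. For Brownian $J$, the first claim follows from symmetry and Blumenthal's law, and the second from Fubini's theorem. The third holds because, at each rational $t$, $X_{t+s}-X_t$ is Gaussian with variance at least a constant times $s^{2d-1}$, and $2d-1<2$.

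(F3) Let $\zeta\not\equiv0$ be smooth with $\zeta(0)=0$. An event that meets every line $\{J+\lambda\zeta:\lambda\in\mathbb R\}$ in a countable set has Wiener measure zero. Indeed, Brownian motion is the sum of a normal multiple of $\zeta$ and an independent process.

Write
\[
\bv(p)=\av{I^pX},\qquad\bh=\av{H(X)},\qquad\bz=\Big(\int\varphi_jdJ\Big)_{j\le l},\qquad\be=\Big(\int\varphi_jdW\Big)_{j\le l},
\]
and let $\dot\bv$ be the derivative of $\bv$ in $p$. By (F1), $\bv(-d)=\bz$, and $\bv(i-d)=\av{I^{i-1}J}$ for $i\ge1$. The vector $\be$ is standard normal and independent of $(X,g)$. Moreover
\begin{equation}\label{key}
\bu:=\Big(\int\varphi_jdU\Big)_{j\le l}=\gamma\bz-\gamma\av g+\sigma\be .
\end{equation}
The following two lemmas are proved in Sections 4.6 and 4.7.

\begin{lem}\label{rank}
Suppose that \textbf{A1}, \textbf{A2} and \textbf{A4} hold and $l\ge q+3$.
\begin{itemize}
\item[$(a)$] Outside the singular case, the matrix $[\av1,\bv(-d),\bv(1-d),\dots,\bv(q-d),\bh]$ has rank $q+3$ a.s.
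\item[$(b)$] If $d=1$, the same is true with $\dot\bv(0)$ in place of $\bh$.
\end{itemize}
\end{lem}

For $\mathbf a\in\mathbb R^l$, let $S\mathbf a$ be the step function equal to $\sqrt l\,a_j$ on block $j$. Then $\|S\mathbf a\|=|\mathbf a|$. Let $\bar J_j=\av J_j/\av1_j$, a weighted mean of $J$ over block $j$. If $\sG=\sR_q$, let $\mathbf N$ have the columns $\av1,\av J,\dots,\av{I^{q-1}J}$. If $\sG=\sM$, let its columns be the normalised dummies of the $m$ groups obtained by sorting the $\bar J_j$. Let $M$ be the projection on the orthogonal complement of the columns of $\mathbf N$.

\begin{lem}\label{proj}
Under the conditions of Theorem \ref{grow}, as $l\to\infty$:
\begin{itemize}
\item[$(a)$] a.s., for every $h\in L^2$, $SM\av h$ converges in $L^2$ to the residual from projecting $h$ on $\cN(\sG)$;
\item[$(b)$] $|\bz|^2=O_P(l)$, $P(|M\bz|^2\ge l/10)\to1$ and $\bz'M\bh=o_P(\sqrt l)$;
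\item[$(c)$] $P(\min_{i\ne j}|\bar J_i-\bar J_j|\le l^{-3})\to0$.
\end{itemize}
\end{lem}

\subsection{Proof of Theorem \ref{info}}

By (F1) we may take $J$ to be Brownian.

(a) In the singular case $H(X)$ is a multiple of $J$. Otherwise, $H(X)\in\cN(\sR_q)$ would make $\bh$ a linear combination of the other columns in Lemma \ref{rank}(a), which has probability zero.

(b) The space $\cN(\sM)$ consists of all square integrable functions of the form $F(J)$ with $F$ Borel. For $d=1$ we have $X=J$, so $\cI(\sM)=0$. Let $d\neq1$.

Fix a level $z$ and rationals $0<s'<s<r_1<r_2<1$. Let $T'$ and $T$ be the first times after $s'$ and $s$, respectively, at which $J=z$. We claim that the event
\begin{equation}\label{event}
\{T'<s,\quad r_2<T<1,\quad H(X_T)=H(X_{T'})\ne0\}
\end{equation}
is null. Take a smooth $\zeta\ge0$, $\zeta\not\equiv0$, supported in $[r_1,r_2]$. Adding $\lambda\zeta$ to $J$ leaves $J$ unchanged outside $[r_1,r_2]$ and $X$ unchanged on $[0,s]$. For $t>r_2$ it changes $X_t$ by
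\[
\lambda\,\frac{d-1}{\Gamma(d)}\int_{r_1}^{r_2}(t-r)^{d-2}\zeta(r)\,dr ,
\]
and the coefficient of $\lambda$ is not zero. All points of (\ref{event}) on one line therefore share $T'$, $X_{T'}$ and $T$, but have different values of $X_T$. Since $H$ takes each nonzero value at most twice, there are at most two such points. The claim follows from (F3).

Let $L^z$ be the local time of $J$ at $z$. By the strong Markov property, $T$ and $T'$ lie a.s.\ in the support of $dL^z$ when they are less than 1. By Fubini's theorem, almost every path has the following property for almost every $z$ and all rationals: this support statement holds and (\ref{event}) fails.

Take such a path, and suppose that $H(X_t)=F(J_t)$ for almost all $t$. By the occupation formula and the continuity of $H(X)$, for almost every $z$ we have $H(X)=F(z)$ on the support of $dL^z$. By (F2) there is an interval on which $H(X)\ne0$. Local maxima of $J$ are dense, so this interval contains rationals $s'<s<s''$ with $J_s>\max(J_{s'},J_{s''})$. For $z$ strictly between these two values, $s'<T'<s<T<s''$. For almost all such $z$, then, $H(X_T)=F(z)=H(X_{T'})\ne0$. So (\ref{event}) occurs for some rationals $r_1,r_2$, a contradiction.

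(c) This is the cyclicity of the Volterra operator (Donoghue, 1957), and we recall the argument. Let $h\in L^2$ be orthogonal to $I^iJ$ for all $i\ge1$. Then the continuous function $r\mapsto\int_0^{1-r}h(r+s)J_s\,ds$ is orthogonal to all polynomials, and so vanishes. That is, the convolution of $J$ with $h(1-\cdot)$ vanishes on $[0,1]$. By the theorem of Titchmarsh (1926), if a convolution of integrable functions vanishes on $[0,1]$ and one factor is not a.e.\ zero on any $[0,\epsilon]$, then the other factor is a.e.\ zero. Hence $h=0$. $\Box$

\subsection{Proof of Theorem \ref{bound}}

Let $W_n$ be $n^{-1/2}$ times the partial sum process of
\[
e_k^0=\{y_k-\mu_0-\beta_0f(x_{k-1})-\gamma\Delta w_k\}/\sigma .
\]
Under $\theta=0$, $(X_n,J_n,W_n)\Rightarrow(X,J,W)$ with $J$ and $W$ independent Brownian motions (Marinucci and Robinson, 2000). Under $\theta=(a,b,g)$ and given the past, $\Delta w_k$ and $e_k^0$ are independent normal with unit variances. Their means are $g_{nk}/\sqrt n$ and $\delta_{nk}/(\sigma\sqrt n)$, where
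\[
\delta_{nk}=a+bf(x_{k-1})/\pi(d_n)-\gamma g_{nk}.
\]
By Theorem 2.2 of Kurtz and Protter (1991), the likelihood ratio of $\theta$ to $0$ converges under $\theta=0$, jointly with the three processes, to
\[
L_\theta=\exp\Big(\int g\,dJ-\frac{\|g\|^2}2\Big)\Lambda_\theta,\qquad\Lambda_\theta=\exp\Big(\frac1\sigma\int\delta_\theta\,dW-\frac{\|\delta_\theta\|^2}{2\sigma^2}\Big),
\]
where $\delta_\theta=a+bH(X)-\gamma g$.

The first factor of $L_\theta$ is a function of $X$, and $E(\Lambda_\theta\mid X)=1$. Each drift is bounded by a constant times $1+\sup|J|+\sup|X|$, which has Gaussian tails. Novikov's condition therefore holds on short subintervals, and the first factor has mean one (Karatzas and Shreve, 1991, Corollary 3.5.14). Thus $EL_\theta=1$ and $L_\theta>0$, so all the sequences of laws are mutually contiguous.

Let $Y_n$ be any statistic with values in $[-\infty,\infty]$. Every subsequence has a further subsequence along which $(X_n,J_n,W_n,Y_n)$ converges under $\theta=0$, to $(X,J,W,Y)$ with law $Q$, say. Since $L_\theta$ is a function of $(J,W)$, the likelihood ratio converges jointly with them, for every $\theta$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $\theta$ is $Q_\theta=L_\theta\cdot Q$.

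The laws $Q_\theta$ are equivalent. Given $X$, $Q_\theta$ has density $\Lambda_\theta$ with respect to $Q$, so $W$ is a Brownian motion with drift $\delta_\theta/\sigma$. The conditional log likelihood ratio of $\theta'$ to $\theta$ is therefore normal with variance $\|\delta_{\theta'}-\delta_\theta\|^2/\sigma^2$. The Neyman--Pearson lemma gives, for any variable $\phi\in[0,1]$,
\begin{equation}\label{NP}
E_\theta(\phi\mid X)\le\alpha\ \text{ a.s.}\quad\Longrightarrow\quad E_{\theta'}(\phi\mid X)\le\Phi\big(\|\delta_{\theta'}-\delta_\theta\|/\sigma-z_\alpha\big)\ \text{ a.s.}
\end{equation}

Let $\sG_0$ be the countable set of drifts in $\sG$ with rational coefficients. For $\sM$, take the piecewise linear $F$ with finitely many rational knots and rational values that are constant outside the knots. Since $\gamma\neq0$, the functions $a-\gamma g$ with $a\in\mathbb Q$ and $g\in\sG_0$ are dense in $\cN(\sG)$, for every path. Hence, for $\theta'=(a',b',g')$ and any $b$,
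\begin{equation}\label{inf}
\inf_{a\in\mathbb Q,\,g\in\sG_0}\|\delta_{\theta'}-\delta_{(a,b,g)}\|=|b'-b|\sqrt{\cI}.
\end{equation}
The infimum is countable, so it may be taken inside (\ref{NP}), path by path.

(a) Take $Y_n=\phi_n$ and a subsequence along which the power at $\theta'$ tends to its upper limit. The level condition gives $E_{(a,0,g)}(Y\mid X)\le\alpha$ for all $(a,g)$. Apply (\ref{NP}) and (\ref{inf}) with $b=0$, and take expectations under $Q_{\theta'}$. By Girsanov's theorem, $J$ has drift $g'$ under that law.

(b) Take $Y_n=\rho_n(\tilde\beta-\beta_0)$, so that $Z=Y-b$ under $Q_{(a,b,g)}$. Fix $\theta'$ and $t>0$, and let $\phi=1\{Y<b'+t\}$. The median condition gives $E_{(a,b'+t,g)}(\phi\mid X)\le1/2$ for all $(a,g)$. By (\ref{NP}) and (\ref{inf}),
\[
Q_{\theta'}(Z<t\mid X)\le\Phi(t\sqrt{\cI}/\sigma).
\]
In the same way $Q_{\theta'}(Z>-t\mid X)\le\Phi(t\sqrt{\cI}/\sigma)$. Adding the two gives the stated inequality. On $\{\cI=0\}$ it says that $|Z|\ge t$ for every $t$, so this event is null. The variance bound follows by comparing normal probabilities. $\Box$

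\subsection{Proof of Theorem \ref{fixed}}

Put
\[
\bh_n=\av{f(x)}/\pi(d_n),\qquad\bv_n(p)=\av{I^pX_n},\qquad\bu_n=\sqrt n\av u=\Big(-\int\varphi_j'U_n\Big)_{j\le l}.
\]
Rescaling a control does not change the regression. Let $\br_n$ be the residual of $\bh_n$ on $\av1$ and $\bv_n(i-\hat d)$, $0\le i\le q$. Let $\hat\sigma^2$ be $\nu^{-1}$ times the residual sum of squares of $\bu_n$ on these controls and $\bh_n$. Then
\begin{equation}\label{rep}
\rho_n(\hat\beta-\beta)=\frac{\br_n'\bu_n}{|\br_n|^2},\qquad\rho_n^2\hat s^2=\frac{\hat\sigma^2}{|\br_n|^2},\qquad\hat T=\frac{\br_n'\bu_n}{\hat\sigma|\br_n|}\quad\text{under }H_0 .
\end{equation}

The map from $p\in(-2,\infty)$ to the kernel $r^{p+1}/\Gamma(p+2)$ is continuously differentiable into $L^1[0,1]$. So, by \textbf{A1} and \textbf{A2}, $(X_n,\bh_n,\bu_n,\bv_n)\Rightarrow(X,\bh,\bu,\bv)$, where $\bv_n$ and its derivative converge uniformly on compact sets. By \textbf{A3}, $\bv_n(i-\hat d)\Rightarrow\bv(i-d)$.

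Outside the singular case the limit design has full rank by Lemma \ref{rank}(a). The statistics (\ref{rep}) then converge to the same expressions computed from $\bu$ and the limit design. Let $\br$ be the limit of $\br_n$, and set $\cI_l=|\br|^2>0$. Bessel's inequality gives $\cI_l\le|\av{h^\perp}|^2\le\cI(\sR_q)$.

The limit statistics do not change when a combination of the controls is subtracted from $\bu$. Let $g^*$ be the projection of $g$ on $\cN(\sR_q)$. By (\ref{key}) we may replace $\bu$ with
\begin{equation}\label{shift}
\sigma\be-\gamma\av{g-g^*},\qquad\text{where }|\av{g-g^*}|\le D_q .
\end{equation}
If $g\in\sR_q$ this equals $\sigma\be$. Given $X$, we then have a classical normal linear regression, which proves (a).

In general, given $(X,g)$, the law of (\ref{shift}) is within total variation distance $\min\{1,|\gamma|D_q/(2\sigma)\}$ of the law of $\sigma\be$. The limit of $\hat T$ has a continuous distribution, so the distribution functions converge uniformly. This gives the inequality in (b). By Theorem \ref{info}(c), $D_q\to0$ a.s.

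It remains to treat the singular case with affine $f$. The column $\bh_n$ is then a nonzero multiple of $\bv_n(0)$ plus a multiple of $\av1$. Replace it with
\[
\{\bv_n(1-\hat d)-\bv_n(0)\}/(1-\hat d).
\]
As $\bv_n(1-\hat d)$ is a control, this multiplies $\br_n$ by a nonzero scalar and leaves the span of the design unchanged. So $|\hat T|$ is unchanged. The new column converges to $\dot\bv(0)$. By Lemma \ref{rank}(b) the limit design has full rank, and the preceding argument applies. $\Box$

\subsection{Proofs of Theorems \ref{grow} and \ref{main}}

For Theorem \ref{grow} we work on the probability space of \textbf{A5}(a). Consider first the infeasible regression of $\bu$ on $\mathbf N$, $\bz$ and $\bh$. The residual of $\bh$ on the controls is
\[
\br=M\bh-M\bz\,\frac{\bz'M\bh}{|M\bz|^2}.
\]
By Lemma \ref{proj}(b), the second term has norm $o_P(1)$. By Lemma \ref{proj}(a), $\|S\br-h^\perp\|\to_P0$. Hence $|\br|^2\to_P\cI$, which is positive by Theorem \ref{info}.

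Since $g\in\cN(\sG)$, Lemma \ref{proj}(a) also gives $|M\av g|\to0$. By (\ref{key}), $\br'\bu=\sigma\br'\be+o_P(1)$. Further,
\[
\Big\|\sum_jr_j\varphi_j-S\br\Big\|=|\br|\,\|K-1\|,\qquad\|K-1\|^2=2-2\int K\to0 .
\]
As $W$ is independent of $X$, it follows that $\br'\be\to_P\int h^\perp dW$. The residual vector of the regression is the projection of $\sigma\be-\gamma\av g$ on a subspace of dimension $\nu$ that depends only on $X$. Since $|\av g|\le\|g\|$ and $\nu\to\infty$, its squared norm divided by $\nu$ tends to $\sigma^2$.

We now compare the feasible regression with this one. By \textbf{A5}(a), for each fixed $i\ge0$,
\[
\sup_t|I^{i+2-\hat d}X_n(t)-I^{i+2-d}X(t)|=O_P(\epsilon_n).
\]
Also $\int|\varphi_j'|=O(l^{1/2})$ and $\int|\varphi_j''|=O(l^{5/2})$. Therefore
\begin{equation}\label{err}
|\bh_n-\bh|+|\bu_n-\bu|+|\bv_n(i-\hat d)-\bv(i-d)|=O_P(l^3\epsilon_n).
\end{equation}
For $\sM$ we must also compare the groups. The $j$th entry of $\bv_n(1-\hat d)$ is $-\int\varphi_j'I^{2-\hat d}X_n$, and $\av1_j=l^{-1/2}\int K$. Their ratio differs from $\bar J_j$ by $O_P(l\epsilon_n)=o_P(l^{-3})$, uniformly in $j$. By Lemma \ref{proj}(c), the feasible and infeasible groups coincide with probability tending to one.

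The matrix $[\mathbf N,\bz/\sqrt l,\bh]$ has singular values bounded away from zero and infinity in probability. To see this, note that $\mathbf N'\mathbf N$ is the identity for $\sM$ and has a nonsingular limit for $\sR_q$. Each of the last two columns has bounded norm, and its distance from the span of the preceding columns is bounded away from zero in probability.

Only finitely many columns are perturbed in the feasible design. By (\ref{err}), the feasible and infeasible projection matrices thus differ by $O_P(l^3\epsilon_n)$ in operator norm. Since $|\bu|=O_P(\sqrt l)$ and $l^{7/2}\epsilon_n\to0$,
\[
|\br_n|^2\to_P\cI,\qquad\br_n'\bu_n\to_P\sigma\int h^\perp dW,\qquad\hat\sigma^2\to_P\sigma^2 .
\]
Theorem \ref{grow} now follows from (\ref{rep}).

The nonexistence claims in Theorem \ref{main} follow from Theorems \ref{info} and \ref{bound}(b). In the other cases, \textbf{A1} holds under $\theta=0$. Since $d$ is known in the Gaussian model, \textbf{A3}--\textbf{A5} can be satisfied, and Theorem \ref{grow} applies. Its limits are functions of $(X,U)$, and so are $J$ and $W$. The convergence is therefore joint with $(X_n,J_n,W_n)$, and the third lemma applies as in Section 4.3.

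Under $Q_\theta$ and given $X$, $W$ has drift $\delta_\theta/\sigma$, and $\int h^\perp\delta_\theta=b\,\cI$. So the conditional limit of $\rho_n(\hat\beta-\beta_0)$ is $N(b,\sigma^2/\cI)$, and that of $\hat T$ is $N(b\sqrt{\cI}/\sigma,1)$. This proves the remaining claims. $\Box$

\subsection{Proof of Lemma \ref{rank}}

Let $J$ be Brownian. For $p>0$ put $I_-^p\varphi(s)=\Gamma(p)^{-1}\int_0^\infty r^{p-1}\varphi(s+r)dr$, and let $I_-^0\varphi=\varphi$. Fubini's theorem and integration by parts give, for $p\ge0$,
\[
\bv(p-d)_j=\int I_-^p\varphi_j\,dJ .
\]

We first show that, for any finite set $A\subset[0,\infty)$, the functions $I_-^p\varphi_j$ with $p\in A$ and $j\le l$ are linearly independent on $[0,1]$. Apply $I_-^1$ to a linear relation with coefficients $c_{jp}$. This gives
\[
\sum_j\int_0^\infty k_j(r)\varphi_j(s+r)\,dr=0\quad(0\le s\le1),\qquad k_j(r)=\sum_{p\in A}\frac{c_{jp}\,r^p}{\Gamma(p+1)} .
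\]
Suppose that $j$ is the largest index with $k_j\not\equiv0$. For $s$ slightly below $j/l$ only the $j$th term is present. It is not zero, because $k_j$ has a constant sign near the origin and $\varphi_j$ is positive inside its block. So all coefficients vanish. The same argument applies if we add the functions $\partial_pI_-^p\varphi_j$ at $p=1$. They add to $k_j$ a multiple of $r\log r+Cr$, with $C$ a constant.

It follows that the matrix with columns $\bv(p-d)$, $p\in A$, has a Lebesgue density, also when $d=1$ and $\dot\bv(0)$ is appended. The column $\av1$ is a nonrandom vector with equal positive entries. Taking $A=\{0,\dots,q\}$ proves (b). If $H$ is linear and the case is not singular, then $d\notin\{0,\dots,q\}$, and taking $A=\{0,\dots,q\}\cup\{d\}$ proves (a).

Now let $H$ be nonlinear. Expand the determinant of the first $q+3$ rows along the last column. It equals $\int\psi H(X)$, where $\psi=\sum_{j\le q+3}C_j\varphi_j$ and the $C_j$ are cofactors. By the density just established, $C_1\ne0$ a.s. The cofactors depend on $X$ only through finitely many integrals $\int\chi X$, with $\chi=I_-^{i+2-d}\varphi_j''$. These $\chi$ are infinitely differentiable. Let $\mathcal S$ be their linear span.

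Let $\eta\not\equiv0$ be smooth, compactly supported in $(0,1/l)$ and orthogonal to $\mathcal S$. Adding $\lambda I^{2-d}\eta'$ to $J$ adds $\lambda\eta$ to $X$ and leaves $\psi$ unchanged. Consider the event
\begin{equation}\label{event2}
\Big\{\int\psi H(X)=0,\quad X\ne0\text{ on the support of }\eta,\quad\int\psi H'(X)\eta\ne0\Big\}.
\end{equation}
On any line in this direction, its points are isolated zeros of $\lambda\mapsto\int\psi H(X+\lambda\eta)$. So it is null by (F3). For each finite union of closed rational intervals in $(0,1/l)$, choose a countable set that is uniformly dense among such $\eta$ supported there. Almost surely, (\ref{event2}) fails for all the chosen $\eta$.

Take a path with this property, with $C_1\neq0$ and with the properties in (F2). Suppose that $\int\psi H(X)=0$, and let $O=\{t\in(0,1/l):X_t\ne0\}$. Then $\int\psi H'(X)\eta=0$ for every smooth $\eta$ that is compactly supported in $O$ and orthogonal to $\mathcal S$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence $\psi H'(X)=\chi$ on $O$ for some $\chi\in\mathcal S$. On $(0,1/l)$ we have $\psi=C_1\varphi_1\ne0$, so $H'(X)$ agrees on $O$ with a function that is smooth on $(0,1/l)$.

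If $\kappa\ne1$, then $|X|^{\kappa-1}$, and hence $X$, is smooth on an interval where $H(X)\ne0$. This contradicts (F2). If $\kappa=1$, then $H'$ has different constant values on the two half lines. By (F2), $O$ is dense in $(0,1/l)$ and $H'(X)$ takes both values on it. A continuous function on an interval would then take exactly two values, which is impossible. So the determinant is not zero. $\Box$

\subsection{Proof of Lemma \ref{proj}}

Let $J$ be Brownian. The function $S\av h$ differs from the blockwise mean of $h$ by at most $\|K-1\|\,\|h\|$ in norm. Hence $S\av h\to h$ for every $h\in L^2$.

(c) For $i<j$, $\bar J_j-\bar J_i$ is a Wiener integral. On block $j$ its integrand is $\int_s^1\varphi_j/\int\varphi_j$, which exceeds $1/3$ on the first half of the block when $l$ is large. Its variance is therefore at least $1/(18l)$. The probability in (c) is $O(l^2\,l^{1/2}\,l^{-3})$, which tends to zero.

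(a) For $\sR_q$, the images under $S$ of the columns of $\mathbf N$ converge to $1,J,\dots,I^{q-1}J$. These are linearly independent by Lemma \ref{rank}(a), and the claim follows.

For $\sM$, let $G(z)$ be the Lebesgue measure of $\{t:J_t\le z\}$. It is Lipschitz, because local time is bounded. Under Lebesgue measure, $V_t=G(J_t)$ is uniformly distributed, and $J_t$ is a function of $V_t$ for almost all $t$. Let $\omega$ be the modulus of continuity of $J$ at $1/l$. Almost surely $\omega=O(l^{-1/3})$, so that $m\omega\to0$, and the $\bar J_j$ are distinct.

Let $R_j$ be the rank of $\bar J_j$. For $t$ in the closed block $j$ we have $|\bar J_j-J_t|\le\omega$. Therefore $G(J_t-2\omega)\le R_j/l\le G(J_t+2\omega)$, and
\begin{equation}\label{ranks}
|R_j/l-V_t|\le C\omega,
\end{equation}
where $C$ depends only on the path.

Compare two partitions of $[0,1]$ into $m$ cells of measure $1/m$. The first assigns $t$ in block $j$ to cell $\lceil mR_j/l\rceil$, and gives our groups. The second assigns $t$ to cell $\lceil mV_t\rceil$. By (\ref{ranks}) the two assignments differ on a set of measure $\tau=O(m\omega)\to0$. Let $P$ and $P'$ be the corresponding cell averaging operators. For bounded $h$,
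\[
\int|Ph-P'h|\le4\tau\sup|h|,
\]
and so $\|Ph-P'h\|\to0$. This extends to all $h\in L^2$, since both operators are contractions. As $m\to\infty$, $P'h$ converges to the projection of $h$ on the functions of $V$, that is, on $\cN(\sM)$. Since $SM\av h=(1-P)S\av h$, (a) follows.

(b) The vector $\bz$ is standard normal, so $|\bz|^2/l\to_P1$. For nonrandom $h$, $l^{-1/2}\int h\,S\bz$ has variance at most $\|h\|^2/l$. Expanding a random $h\in L^2$ in a fixed orthonormal basis, and using $\|S\bz\|=O_P(\sqrt l)$, we obtain $\int h\,S\bz=o_P(\sqrt l)$ for it too. Consequently $\bz'\mathbf a_l=o_P(\sqrt l)$ for any random vectors such that $S\mathbf a_l$ converges in $L^2$ a.s. By (a), this applies to $M\bh$. For $\sR_q$ it also applies to the columns of $\mathbf N$, and gives $|M\bz|^2/l\to_P1$.

For $\sM$, consider the pairs of blocks $(2i-1,2i)$. The proportion of pairs with $|z_{2i}-z_{2i-1}|\ge1$ tends in probability to $2\Phi(-1/\sqrt2)>0.47$. By (\ref{ranks}) at their common endpoint, the ranks in a pair differ by at most $2C\omega l$. So only $O(m\omega l+m)=o(l)$ pairs are split between groups. If a pair is not split, the difference of its two entries is the same in $M\bz$ as in $\bz$. When that difference is at least 1 in absolute value, the pair contributes at least $1/2$ to $|M\bz|^2$. Hence $|M\bz|^2\ge l/10$ with probability tending to one. $\Box$

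\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Amihud, Y. and Hurvich, C.M. (2004). Predictive regressions: a reduced-bias estimation method. \textit{J. Financial and Quantitative Analysis} 39, 813--841.
\item Borwein, P. and Erd\'elyi, T. (1995). \textit{Polynomials and Polynomial Inequalities}. Springer.
\item Breitung, J. and Demetrescu, M. (2015). Instrumental variable and variable addition based inference in predictive regressions. \textit{J. Econometrics} 187, 358--375.
\item Campbell, J.Y. and Yogo, M. (2006). Efficient tests of stock return predictability. \textit{J. Financial Economics} 81, 27--60.
\item Cavanagh, C.L., Elliott, G. and Stock, J.H. (1995). Inference in models with nearly integrated regressors. \textit{Econometric Theory} 11, 1131--1147.
\item Chang, Y., Park, J.Y. and Phillips, P.C.B. (2001). Nonlinear econometric models with cointegrated and deterministically trending regressors. \textit{Econometrics J.} 4, 1--36.
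\item Donoghue, W.F. (1957). The lattice of invariant subspaces of a completely continuous quasi-nilpotent transformation. \textit{Pacific J. Math.} 7, 1031--1035.
\item Dou, L. and M\"uller, U.K. (2021). Generalized local-to-unity models. \textit{Econometrica} 89, 1825--1854.
\item Elliott, G. (1998). On the robustness of cointegration methods when regressors almost have unit roots. \textit{Econometrica} 66, 149--158.
\item Elliott, G., M\"uller, U.K. and Watson, M.W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \textit{Econometrica} 83, 771--811.
\item Hu, Z., Kasparis, I. and Wang, Q. (2020). Locally trimmed least squares: conventional inference in possibly nonstationary models. arXiv:2006.12595.
\item Hu, Z., Kasparis, I. and Wang, Q. (2024). Chronologically trimmed LS for nonlinear predictive regressions with persistence of unknown form. \textit{Econometric Theory}.
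\item Hwang, J. and Sun, Y. (2018). Simple, robust, and accurate F and t tests in cointegrated systems. \textit{Econometric Theory} 34, 949--984.
\item Hwang, J. and Vald\'es, G. (2024). Low frequency cointegrating regression with local to unity regressors and unknown form of serial dependence. \textit{J. Business and Economic Statistics} 42, 160--173.
\item Jansson, M. and Moreira, M.J. (2006). Optimal inference in regression models with nearly integrated regressors. \textit{Econometrica} 74, 681--714.
\item Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. \textit{Econometric Theory} 11, 818--887.
\item Karatzas, I. and Shreve, S.E. (1991). \textit{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.
\item Kasparis, I. (2026). Conventional inference under nonstationary heavy tailed fractional processes \& arrays. arXiv:2610.25237.
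\item Kostakis, A., Magdalinos, T. and Stamatogiannis, M.P. (2015). Robust econometric inference for stock return predictability. \textit{Review of Financial Studies} 28, 1506--1553.
\item Kurtz, T.G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \textit{Ann. Probab.} 19, 1035--1070.
\item Liptser, R.S. and Shiryaev, A.N. (2001). \textit{Statistics of Random Processes I}, 2nd ed. Springer.
\item Magdalinos, T. and Phillips, P.C.B. (2009). Econometric inference in the vicinity of unity. Mimeo, Singapore Management University.
\item Marinucci, D. and Robinson, P.M. (2000). Weak convergence of multivariate fractional processes. \textit{Stochastic Process. Appl.} 86, 103--120.
\item M\"uller, U.K. and Watson, M.W. (2013). Low-frequency robust cointegration testing. \textit{J. Econometrics} 174, 66--81.
\item Pfanzagl, J. (1970). On the asymptotic efficiency of median unbiased estimates. \textit{Ann. Math. Statist.} 41, 1500--1509.
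\item Phillips, P.C.B. (1991). Optimal inference in cointegrated systems. \textit{Econometrica} 59, 283--306.
\item Phillips, P.C.B. (2014). Optimal estimation of cointegrated systems with irrelevant instruments. \textit{J. Econometrics} 178, 210--224.
\item Phillips, P.C.B. and Hansen, B.E. (1990). Statistical inference in instrumental variables regression with I(1) processes. \textit{Review of Economic Studies} 57, 99--125.
\item Robinson, P.M. and Hualde, J. (2003). Cointegration in fractional systems with unknown integration orders. \textit{Econometrica} 71, 1727--1766.
\item Saikkonen, P. (1991). Asymptotically efficient estimation of cointegration regressions. \textit{Econometric Theory} 7, 1--21.
\item Shimotsu, K. and Phillips, P.C.B. (2005). Exact local Whittle estimation of fractional integration. \textit{Ann. Statist.} 33, 1890--1933.
\item Titchmarsh, E.C. (1926). The zeros of certain integral functions. \textit{Proc. London Math. Soc.} 25, 283--302.
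\item van der Vaart, A.W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\item Yatchew, A. (1997). An elementary estimator of the partial linear model. \textit{Economics Letters} 57, 135--143.
\end{list}
\end{document}
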